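# Closed-Form Score Matching at the Maximum Likelihood Rate on Polyhedral Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score matching fits a truncated Gaussian model by solving a linear system, at a cost in accuracy that depends on a user-chosen weight. We show that on a polyhedron in $\mathbb R^m$ with $O(m)$ facets, such as an orthant, a box or a simplex, this cost can be reduced to a universal constant. When the weight is the inverse Hessian of a regularized logarithmic barrier, $O(m^2/\varepsilon)$ observations give Kullback–Leibler error $\varepsilon$ at every parameter value. The estimator needs no tuning, no simulation, and no bound on the survival probability or the condition number. In contrast, every scalar or diagonal weight loses a factor of order $m$ on a rotated cube. We also obtain asymptotic guarantees on non-convex domains formed by an unknown Boolean combination of known half-spaces.

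## 1 Introduction

A Gaussian density restricted to a subset of $\mathbb R^m$ generally has a normalizing constant with no closed form. Its maximum likelihood estimator must then be approximated by numerical integration or simulation. *Score matching* (Hyvärinen, 2005) replaces this computation by a linear system. On a restricted domain it requires a weight that suppresses boundary terms, and many weights give consistent estimators.

This paper asks whether some explicit weight makes score matching about as accurate as maximum likelihood, uniformly over dimensions and parameters. The question is nontrivial even on the orthant. As the precision matrix becomes ill-conditioned, a Gaussian on the orthant can approach a law on any slice $\{x\ge0: Ax=b\}$, so a uniform answer has to cope with the geometry of general polyhedra.

### 1.1 Weighted Score Matching and its Efficiency

Diagonal weights for the orthant were introduced by Hyvärinen (2007) and generalized by Yu et al. (2019). For general domains, Yu et al. (2020) weight each coordinate by a function of its truncated distance to the boundary along that coordinate. They leave the best truncation points open, and their error bounds involve the inverse of an unknown population matrix. Liu et al. (2022) use the Euclidean distance as a scalar weight and ask for a tractable data-driven choice.

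Matrix weights appear in Barp et al. (2019). The work closest to ours is Shetty et al. (2026), who propose inverse Hessians of barriers, including the logarithmic one, as weights on convex domains. They prove consistency and asymptotic normality and report favorable experiments. We add a covariance term to the barrier Hessian and compare the resulting estimator with the Cramér–Rao bound.

Koehler et al. (2023) and Qin and Risteski (2024) bound the efficiency of score matching by Poincaré constants and smoothness terms. Guarantees for polynomial exponential families, with polynomial dependence on the dimension and on parameter bounds, are given by Pabbaraju et al. (2023) and Smedira et al. (2026). Fan et al. (2026) treat weighted score matching on bounded product domains.

For truncated Gaussians, Daskalakis et al. (2018) reach a nearly optimal sample size by stochastic gradient descent, and Liu et al. (2026) reach the optimal one for a half-space. The result of Daskalakis et al. requires the domain to have Gaussian probability bounded away from zero, whereas the orthant has standard Gaussian probability $2^{-m}$. On convex domains one can also approximate the likelihood with a log-concave sampler. Our aim is to avoid sampling altogether.

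### 1.2 A Rate-Optimal Closed-Form Estimator

On a domain $\{x: s_1(x)>0,\dots,s_N(x)>0\}$ with affine functions $s_i$, we use the weight

$$W(x)=\Big(\hat\Sigma^{-1}+\sum_{i=1}^N\frac{\nabla s_i\nabla s_i^\top}{s_i(x)^2}\Big)^{-1},$$

where $\hat\Sigma$ is a sample covariance matrix. We prove three results.

1. With $n\ge C\Lambda m^2$ observations, the Kullback–Leibler error is at most $C\Lambda m^2/n$ with probability $0.99$, where $\Lambda=(1+N/m)\log(e(1+N/m))$ and $C$ is universal (Theorem 5). For $N=O(m)$ this is the maximum likelihood rate. To our knowledge, no closed-form estimator was known to attain it uniformly, even on the orthant.
2. The same estimator applies to any union of cells cut out by $N$ hyperplanes, and it need not know which cells belong to the union (Theorem 6).
3. On a rotated cube, every diagonal weight has asymptotic risk at least $cm^3/n$ (Theorem 7). This includes the boundary-vanishing weights of Yu et al. (2020) and Liu et al. (2022).

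The proof has two parts. A reverse Poincaré inequality bounds the variance of the estimating equations by the curvature of the loss. We then show that the curvature is small in only a few directions, and count them. The count uses the moment-map Stein kernel. That kernel is not available in closed form, but it enters only the analysis.

### 1.3 Organization of the Paper

Section 2 describes the model and collects the results that we cite. Section 3 defines the estimator, and Section 4 states its properties. Longer proofs are in the Appendix.

### 1.4 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for matrix norms, and $\|\cdot\|_q$ for the $L^q$ norm under the true law $P_0$. Expectations are under $P_0$, whose mean and covariance are $\mu$ and $\Sigma$. A law is *isotropic* if $\mu=0$ and $\Sigma=I$. A quadratic form is identified with its matrix and its bilinear form. Throughout,

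$$\nu=m+N,\qquad \Lambda=\frac{\nu}{m}\log\frac{e\nu}{m},\qquad r=\frac{m(m+3)}2 .$$

The positive constants $c,C,C_1,\dots$ depend only on the number $\gamma$ in (1), so they are universal for truncated Gaussians. Constants $C_q$ may also depend on $q$.

## 2 Preliminaries

### 2.1 The Model

Let $s_i(x)=a_i^\top x+a_{i0}$ with $a_i\ne0$, and suppose that $\mathfrak D=\{x:s_i(x)>0,\ i=1,\dots,N\}$ is non-empty. It may be unbounded, and the inequalities may be redundant. Let $\mathcal Q$ be the $r$-dimensional space of functions $f(x)=-\frac12x^\top Kx+\eta^\top x$ with $K$ symmetric. We consider densities

$$p_f(x)\propto e^{f(x)}\prod_{i=1}^Ns_i(x)^{\gamma_i},\qquad x\in\mathfrak D,\tag{1}$$

with known exponents $\gamma_i\in[0,\gamma]$. Truncated Gaussians have $\gamma=0$. The true density $p_0$ corresponds to some $f_0$ with $K_0\succeq0$, and is therefore log-concave.

We measure errors by two quadratic forms on $\mathcal Q$. The first is the Fisher information $\mathcal I(f)=\operatorname{var}f(X)$. The second is

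$$\mathcal E(f)=\mathbb E[\nabla f^\top\Sigma\nabla f]=\|\Sigma^{1/2}K\Sigma^{1/2}\|_F^2+|\Sigma^{1/2}(\eta-K\mu)|^2 .$$

### 2.2 Score Matching with a Matrix Weight

For a field $W(x)$ of positive semidefinite matrices, put $\operatorname{div}_0Z=\operatorname{div}(p_0Z)/p_0$ and

$$Lf=-\operatorname{div}_0(W\nabla f),\qquad \Gamma(f)=\mathbb E[\nabla f^\top W\nabla f],\qquad \mathcal V(f)=\mathbb E(Lf)^2 .$$

The population loss is $\frac12\Gamma(f-f_0)$. When boundary terms vanish, the empirical minimizer $\hat f$ satisfies

$$\hat\Gamma(\hat f-f_0,\phi)=\frac1n\sum_{k=1}^nL\phi(X^{(k)})\qquad(\phi\in\mathcal Q),\tag{2}$$

where $\hat\Gamma$ is the sample version of $\Gamma$. If $\Gamma$ is invertible and $\mathcal V$ is finite, then $\sqrt n(\hat f-f_0)\to_d\mathcal N(0,\Omega)$ with $\Omega=\Gamma^{-1}\mathcal V\Gamma^{-1}$.

We call $\operatorname{tr}(\mathcal I\Omega)$ the *asymptotic risk*. At an interior parameter, the Cramér–Rao bound says that it is at least $r$ for every regular estimator, and maximum likelihood attains $r$.

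### 2.3 Cited Results

**(F1)** (See Lovász and Vempala, 2007.) Marginals of log-concave laws are log-concave. An isotropic log-concave density on $\mathbb R^k$ is bounded by a constant depending on $k$. For $k=1$ it is at most $Ce^{-c|t|}$, and at least $c_0$ on $[-2c_0,2c_0]$.

**(F2)** (Carbery and Wright, 2001.) Under a log-concave law, every polynomial $f$ of degree at most two satisfies $\|f\|_q\le C_q\|f\|_2$.

**(F3)** (Localization; Kannan et al., 1995.) Let $\mathcal C\subset\mathfrak D$ be a convex body, and let $u_1,u_2$ be continuous with $\int_{\mathcal C}u_1\,dP_0=0<\int_{\mathcal C}u_2\,dP_0$. Then both relations hold for some log-concave probability measure on a segment in $\mathcal C$, possibly a single point.

**(F4)** (Letwin, 2026, Theorem 1.2.) If $X$ is isotropic and log-concave, then $\operatorname{var}(X^\top MX)\le8\|M\|_F^2$ for symmetric $M$. Hence $\mathcal I\preceq C\mathcal E$.

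**(F5)** (Milman, 2026, Section 4.2 and Appendix B.) If $X$ is isotropic and log-concave, there is a field $\tau$ of symmetric positive semidefinite matrices such that

$$\mathbb E[X\phi(X)]=\mathbb E[\tau\nabla\phi]\quad\text{for }\phi\in C_c^\infty,\qquad \mathbb E\tau^2\preceq161\,I .$$

This is Fathi's (2019) moment-map Stein kernel. By approximation the identity extends to Lipschitz $\phi$, and in particular $\mathbb E\tau=I$.

**(F6)** (Oliveira, 2016.) Let $A_1,\dots,A_n$ be i.i.d. positive semidefinite $r\times r$ matrices with $\|v^\top A_1v\|_2\le h\,\mathbb E[v^\top A_1v]<\infty$ for all $v$. If $n\ge Ch^2(r+\log(2/\epsilon))$, then $\frac1n\sum_kA_k\succeq\frac12\mathbb EA_1$ with probability at least $1-\epsilon$.

**(F7)** (Brascamp and Lieb, 1976.) In model (1), $K_0\preceq\Sigma^{-1}$. For singular $K_0$, apply their inequality to $K_0+\epsilon I$ and let $\epsilon\to0$.

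## 3 Barrier Score Matching for Polyhedral Domains

### 3.1 The Weight

**Definition 1.** For a matrix $G\succ0$, the *barrier weight* is $W=H^{-1}$, where

$$H(x)=G+\sum_{i=1}^N\frac{a_ia_i^\top}{s_i(x)^2}.$$

A regularized Hessian of this kind drives the sampler of Mangoubi and Vishnoi (2022). We take $G$ to be the inverse sample covariance of a separate subsample, which makes the estimator affinely equivariant.

**Example 1** (Orthant). Here $W=(G+\operatorname{diag}(x_j^{-2}))^{-1}$. For diagonal $G$, its entries are within a factor of two of $\min(x_j,G_{jj}^{-1/2})^2$, a truncated distance weight of Yu et al. (2020). Thus $G$ replaces their truncation points.

### 3.2 The Empirical Loss

Put $\sigma_i=a_i^\top Wa_i/s_i^2\in[0,1]$ and $b=\sum_i(2\sigma_i+\gamma_i)Wa_i/s_i$. With $g(x)=\eta-Kx$, define

$$\hat J(f)=\frac1n\sum_{k=1}^n\Big[\tfrac12g^\top Wg+b^\top g-\operatorname{tr}(WK)\Big](X^{(k)}).\tag{3}$$

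**Lemma 1.** *For every $G\succ0$ and $\phi\in\mathcal Q$, we have $\mathbb EL\phi=0$ and $\mathcal V(\phi)<\infty$. Moreover, $\hat J(f)=\hat J(f_0)+\frac12\hat\Gamma(f-f_0)-\frac1n\sum_kL(f-f_0)(X^{(k)})$.*

The minimizer $\hat f$ of (3) therefore satisfies (2). It is found by solving one linear system in $r$ unknowns.

If $\hat K$ is not positive semidefinite, $p_{\hat f}$ may be improper. To obtain a density, split a further subsample into disjoint pairs $(X,X')$, and let $\hat{\mathcal I}(f)$ be the average of $\frac12(f(X)-f(X'))^2$. Define $\tilde f$ as the projection of $\hat f$ onto $\{K\succeq0\}$ in the norm $\hat{\mathcal I}$. If $\hat K\succeq0$, then $\tilde f=\hat f$.

### 3.3 Pairwise Interaction Models

Model (1) contains the $a$-$b$ models of Yu et al. (2020) with $a=b\in[0,1]$ and $K\succeq0$, on orthants and boxes. For $a>0$, the substitution $y=x^a$ gives (1) with $\gamma=1/a-1$. This includes the square root model of Inouye et al. (2016). For $a=0$, the substitution $y=\log x$ turns the log-log model on $[0,1]^m$ into a Gaussian on an orthant. Kullback–Leibler divergence is unchanged by these substitutions.

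## 4 Theoretical Properties

### 4.1 Variance and Curvature

**Theorem 2.** *If $K_0\preceq2G$, then $\mathcal V\preceq(8+2\sqrt\kappa)^2\,\Gamma$, where $\kappa=\max(2,\gamma)$.*

The constant depends on neither $m$ nor $N$. It follows that $\Omega\preceq C\Gamma^{-1}$, and it remains to bound $\Gamma$ from below.

**Theorem 3.** *Suppose that $G\preceq2\Sigma^{-1}$, and let $e_1,\dots,e_r$ be the eigenvalues of $\Gamma^{-1}\mathcal E$. Then:*

*(a) $\mathcal I\preceq C\nu\,\Gamma$.*

*(b) For every $\lambda\ge2$,*

$$\#\{j:e_j>C\lambda\}\le C\min\Big\{m,\frac{\nu}{\sqrt\lambda}\Big\}+C\Big(\frac{\nu\log\lambda}{\lambda}\Big)^2 .$$

*(c) $\sum_je_j\le C\nu^2$ and $\sum_j\min(e_j,\nu)\le C\Lambda m^2$.*

Part (a) is a form of the isoperimetric bound used for Dikin walks (Kannan and Narayanan, 2012). By itself it would lose a factor $\nu$ in the risk. Part (b) shows that such a loss occurs in few directions.

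Let $\mathcal E_*$ be the form obtained from $\mathcal E$ by replacing each eigenvalue $e_j$ with $\min(e_j,\nu)$. Split $f=f'+f''$ along the eigenvectors with $e_j\le\nu$ and $e_j>\nu$. Applying (F4) to $f'$ and part (a) to $f''$ gives

$$\mathcal I\preceq C\mathcal E_*,\qquad \operatorname{tr}(\mathcal E_*\Gamma^{-1})\le C\Lambda m^2 .\tag{4}$$

### 4.2 Polyhedra

**Corollary 4.** *If $\frac12\Sigma^{-1}\preceq G\preceq2\Sigma^{-1}$, then*

$$\operatorname{tr}(\mathcal I\Omega)\le C\Lambda m^2,\qquad \operatorname{tr}(\mathcal E\Omega)\le C\nu^2,\qquad \Omega\preceq C\nu\,\mathcal I^{-1}.$$

*Proof.* By (F7), $K_0\preceq2G$, so $\Omega\preceq C\Gamma^{-1}$. Now use Theorem 3 and (4). ∎

For $N=O(m)$, the asymptotic risk is thus within a constant factor of the Cramér–Rao bound at every interior parameter. Our main theorem shows that this rate applies as soon as $n$ exceeds a constant multiple of the number of parameters.

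**Theorem 5.** *Take three independent samples of size $n\ge C_1\Lambda m^2$ from model (1). Compute $G=\hat\Sigma^{-1}$ from the first, $\hat f$ from the second, and $\hat{\mathcal I}$ from the third. With probability at least $0.99$, the minimizer $\hat f$ is unique, $p_{\tilde f}$ is a proper density, and*

$$\mathcal I(\hat f-f_0)\le\frac{C_2\Lambda m^2}{n},\qquad \mathrm{KL}(p_0\,\|\,p_{\tilde f})\le\frac{C_2\Lambda m^2}{n}.$$

### 4.3 Unions of Polyhedra

The hyperplanes $\{s_i=0\}$ cut $\mathbb R^m$ into cells. Suppose now that

$$p_0(x)\propto\pi\big(\operatorname{sign}s_1(x),\dots,\operatorname{sign}s_N(x)\big)\,e^{f_0(x)},\qquad K_0\succ0,$$

where $\pi:\{-1,1\}^N\to[0,1]$ is arbitrary and unknown. Indicator functions $\pi$ give all Boolean combinations of the half-spaces. The loss (3), with $\gamma_i=0$, does not involve $\pi$.

Since the cell probabilities are free nuisance parameters, the efficient information is $\mathcal I_w(f)=\mathbb E\operatorname{var}(f\mid\text{cell})$. Let $\Sigma_\omega$ be the covariance within cell $\omega$. Let $\beta>0$ be such that the cells with $\Sigma_\omega\succeq\beta K_0^{-1}$ have total probability at least $1/2$. Put $\mathcal F(f)=\|K_0^{-1/2}KK_0^{-1/2}\|_F^2$.

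**Theorem 6.** *For every $G\succ0$, the estimator $\hat f$ is consistent and asymptotically normal. If $\frac12K_0\preceq G\preceq2K_0$, as can be arranged by a pilot fit, then*

$$\Omega\preceq C\nu\,\mathcal I_w^{-1},\qquad \operatorname{tr}(\mathcal F\Omega)\le C\nu^2/\beta^2 .$$

*Proof.* Conditionally on a cell, $X$ follows model (1), and $W$ and $b$ are unchanged by flipping the signs of the $s_i$. So Lemma 1 holds in each cell, which proves the first claim.

The forms $\Gamma$, $\mathcal V$ and $\mathcal I_w$ are averages of their within-cell versions $\Gamma_\omega$, $\mathcal V_\omega$ and $\mathcal I_\omega$. Theorem 2 gives $\Omega\preceq C\Gamma^{-1}$. By (F7), $G\preceq2\Sigma_\omega^{-1}$, so Theorem 3 applies in every cell. Averaging part (a) gives the first bound.

For the second, let $\mathcal G$ be the set of cells with $\Sigma_\omega\succeq\beta K_0^{-1}$. Convexity of the matrix inverse gives $\Gamma^{-1}\preceq2\,\mathbb E[\Gamma_\omega^{-1}\mid\omega\in\mathcal G]$. On $\mathcal G$ we have $\mathcal F\preceq\beta^{-2}\mathcal E_\omega$, and part (c) finishes the proof. ∎

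For $N=O(m)$ and $\beta$ bounded below, the second bound has the same order $m^2$ as without truncation, however many components the domain has.

**Example 2.** The domain $([-2,-1]\cup[1,2])^m$ has $2^m$ components and $N=4m$. Suppose that $K_0\succeq I/\rho$ and $|\eta_{0j}|+\sum_l|K_{0,jl}|\le\rho$ for all $j$. Then $\beta$ can be taken to depend only on $\rho$.

To see this, work in one cell with $G=\rho I$. By (9) below and Theorem 2, $\Gamma(f)=\operatorname{cov}(f,Lf)\le C\sqrt{\mathcal I(f)\Gamma(f)}$. For linear $f$ this gives $\Sigma_\omega\succeq c\,\mathbb EW$. Here $W$ is diagonal, and each coordinate has conditional density at most $e^{2\rho}$ on a unit interval. So $\mathbb EW_{jj}$ is bounded below in terms of $\rho$.

### 4.4 Diagonal and Scalar Weights

Let $m\ge64$ be a power of two, and let $U$ be an orthogonal matrix with entries $\pm m^{-1/2}$. Let $P_0$ be uniform on $\mathfrak D=\{x:\max_i|(Ux)_i|<\sqrt3\}$. This is model (1) with $f_0=0$ and $N=2m$. The law is isotropic, so whitening the data changes nothing.

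**Theorem 7.** *Let $W=\operatorname{diag}(w_1,\dots,w_m)$ with $w_j\ge0$. Suppose that $w_j$ is absolutely continuous on each chord of $\mathfrak D$ parallel to the $j$th axis and vanishes at both ends. Suppose also that $\partial_jw_j\in L^2(P_0)$ and that $\Gamma$ is invertible. Then $\operatorname{tr}(\mathcal I\Omega)\ge cm^3$.*

The $w_j$ may depend on all coordinates and may be chosen with knowledge of $P_0$. On the same example, the barrier weight has asymptotic risk at most $Cm^2$.

## 5 Conclusion

On polyhedra with $O(m)$ facets, a single linear system estimates a truncated Gaussian at the maximum likelihood rate, uniformly in the parameters. In general this requires a weight that is not diagonal.

The results have limits. The bound grows with $N/m$, and curved boundaries are not covered. The guarantees for unions of polyhedra are asymptotic. We have also not treated sparse estimation with $n\ll m^2$. Whether a reweighted barrier can reduce the dependence on $N$ to a power of $\log N$ is left open.

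## Appendix A: Proofs

### A.1 Derivatives and Integration by Parts

Let $B(x)$ be the $\nu\times m$ matrix with rows $a_i^\top/s_i(x)$ followed by the rows of $G^{1/2}$, so that $H=B^\top B$. Put $R=BW$, $\Pi=BWB^\top$ and $O=2\Pi-I$. Then $R^\top R=W$, $\Pi$ is an orthogonal projection, and $O$ is orthogonal.

For $h\in\mathbb R^m$, let $\Delta_h$ be diagonal with entries $a_i^\top h/s_i$ followed by $m$ zeros. We have $\partial_hB=-\Delta_hB$ and $\partial_{h'}\Delta_h=-\Delta_{h'}\Delta_h$. It follows that

$$\partial_hW=2R^\top\Delta_hR,\qquad \partial_hR=O\Delta_hR,\qquad \partial_hO=O\Delta_hO-\Delta_h .\tag{5}$$

At a given point $x$, fix vectors $h_1,\dots,h_m$ with $\sum_kh_kh_k^\top=W(x)$. For a scalar or vector function $\phi$, write

$$|D\phi|^2=\sum_k|\partial_{h_k}\phi|^2,\qquad |D^2\phi|^2=\sum_{k,l}|\partial_{h_k}\partial_{h_l}\phi|^2 .$$

In particular $\Gamma(f)=\|Df\|_2^2$. Since $\sigma_i\le1$,

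$$\sum_k|\Delta_{h_k}z|^2\le|z|^2\qquad(z\in\mathbb R^\nu).\tag{6}$$

This inequality also underlies strong self-concordance of the logarithmic barrier (Laddha et al., 2020).

Let $\phi$ be scalar, put $v=W\nabla\phi$, and let $J$ be the Jacobian of $v$. By (5), $Jh=W\nabla^2\phi\,h+2R^\top\Delta_hR\nabla\phi$. Using $RHR^\top=\Pi$ and (6), we obtain

$$\|H^{1/2}JH^{-1/2}\|_F\le|D^2\phi|+2|D\phi| .\tag{7}$$

Next, let $Z$ be a smooth field such that $Z^\top HZ$ and $|\operatorname{div}_0Z|$ are bounded by a polynomial in $|x|$. Then

$$\mathbb E\operatorname{div}_0Z=0 .\tag{8}$$

Indeed, $\Phi=(1+|x|^2)^{1/2}+\sum_i(1+\log^2s_i)^{1/2}$ has compact sublevel sets in $\mathfrak D$, and $|D\Phi|$ is bounded. Take a smooth, compactly supported $\chi$ equal to $1$ near $0$, and put $\chi_t=\chi(\Phi/t)$. Then $\mathbb E[\chi_t\operatorname{div}_0Z]=-\mathbb E[\nabla\chi_t^\top Z]=O(1/t)$, and (8) follows by dominated convergence.

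Call a smooth function $\phi$ *tame* if $|\phi|$, $|D\phi|$ and $|D^2\phi|$ are polynomially bounded. Polynomials are tame because $W\preceq G^{-1}$. The quantity $|D\log p_0|$ is polynomially bounded because $\sigma_i\le1$. By (7), $L\phi$ is therefore polynomially bounded whenever $\phi$ is tame. For tame $\phi$, applying (8) to $v$ and to $\phi v$ gives

$$\mathbb EL\phi=0,\qquad \mathbb E[\phi L\phi]=\|D\phi\|_2^2 .\tag{9}$$

**Proof of Lemma 1.** The first two claims were just shown. By (5), $\operatorname{div}W=2\sum_i\sigma_iWa_i/s_i$. Hence

$$-L\phi=\operatorname{tr}(W\nabla^2\phi)+b^\top\nabla\phi+\nabla f_0^\top W\nabla\phi .$$

Expanding (3) around $f_0$ gives the stated identity. ∎

### A.2 Proof of Theorem 2

Put $V=-\log p_0$. By assumption $\nabla^2V\preceq\kappa H$. For tame $\phi$ and $v=W\nabla\phi$, direct differentiation gives Bochner's identity

$$\operatorname{div}_0(Jv-v\operatorname{div}_0v)=\operatorname{tr}(J^2)+v^\top\nabla^2V\,v-(L\phi)^2 .$$

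By (8), the right side has mean zero. We have $\operatorname{tr}(J^2)\le\|H^{1/2}JH^{-1/2}\|_F^2$ and $v^\top Hv=|D\phi|^2$. So (7) yields

$$\|L\phi\|_2\le\|D^2\phi\|_2+(2+\sqrt\kappa)\|D\phi\|_2 .\tag{10}$$

By Minkowski's inequality, (10) also holds for vector functions, with $L$ acting on each coordinate.

Fix $f\in\mathcal Q$ with Hessian $M$, and put $u=R\nabla f$, so that $|u|=|Df|$. By (5),

$$\partial_hu=O\Delta_hu+RMh .$$

Since $\sum_k|RMh_k|^2=|D^2f|^2$, inequality (6) gives $|Du|\le|u|+|D^2f|$ and $|D^2f|\le|u|+|Du|$. Differentiating once more, and using that $M$ is constant,

$$\partial_{h'}\partial_hu=(O\Delta_{h'}O-\Delta_{h'}-O\Delta_{h'})\Delta_hu+O\Delta_h\partial_{h'}u+O\Delta_{h'}RMh .$$

Apply (6) to each of the five terms. This gives

$$|D^2u|\le3|u|+|Du|+|D^2f|\le4|u|+2|Du| .$$

In particular, the coordinates of $u$ are tame. By (9) and (10),

$$\|Du\|_2^2=\mathbb E[u^\top Lu]\le\|u\|_2\big(4\|u\|_2+(4+\sqrt\kappa)\|Du\|_2\big).$$

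Hence $\|Du\|_2\le(5+\sqrt\kappa)\|u\|_2$, and so $\|D^2f\|_2\le(6+\sqrt\kappa)\|Df\|_2$. Substituting this into (10) with $\phi=f$ completes the proof. ∎

### A.3 Localization

From here through Section A.5 we change coordinates so that $P_0$ is isotropic. We also rescale each $s_i$ so that $|a_i|=1$, which does not affect $W$.

**Lemma 8.** *For every $G\succ0$, $f\in\mathcal Q$ and $q\ge2$, we have $\|Df\|_q\le C_q\|Df\|_2$.*

**Proof of Lemma 8 and Theorem 3(a).** Consider first a log-concave law on a segment in $\mathfrak D$. Write it as the law of $x_t=x_0+tv$, where $t$ has mean zero and variance one.

By (F1), the points $x_{\pm2c_0}$ lie on the segment. Hence $|a_i^\top v|\le s_i(x_0)/(2c_0)$ for all $i$, and

$$W(x_t)\preceq\Big(1+\frac{|t|}{2c_0}\Big)^2W(x_0)\ \text{ on the segment},\qquad W(x_t)\succeq\tfrac14W(x_0)\ \text{ for }|t|\le c_0 .$$

Write $\nabla f(x_t)=g_0+tg_1$ and $\alpha^2=g_0^\top W(x_0)g_0+g_1^\top W(x_0)g_1$. Then (F1) gives

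$$\mathbb E_t|Df|^2\ge c\alpha^2,\qquad \mathbb E_t|Df|^q\le C_q\alpha^q .\tag{11}$$

Moreover, $f(x_t)-f(x_0)=t\,g_0^\top v+\frac12t^2g_1^\top v$. By Cauchy–Schwarz,

$$\operatorname{var}_tf\le C\alpha^2\,v^\top H(x_0)v\le C(v^\top Gv+N)\,\mathbb E_t|Df|^2 .\tag{12}$$

For Lemma 8, let $\mathcal C\subset\mathfrak D$ be a convex body and put $\theta=\mathbb E[|Df|^2\mid\mathcal C]$. Take $u_1=|Df|^2-\theta$ and $u_2=|Df|^q-C_q'\theta^{q/2}$ with $C_q'$ large. By (11), no segment or point satisfies the conclusion of (F3). Hence $\int_{\mathcal C}u_2\,dP_0\le0$. Now let $\mathcal C$ increase to $\mathfrak D$.

For Theorem 3(a), fix a small constant $\epsilon$. By Markov's inequality, there is a convex body $\mathcal C\subset\mathfrak D\cap\{|x|^2\le2m/\epsilon\}$ with $P_0(\mathcal C)\ge1-\epsilon$. Put $\theta=\mathbb E[f\mid\mathcal C]$. By (F2) and Cauchy–Schwarz,

$$\mathbb E[(f-\theta)^2\mathbf 1_{\mathcal C^c}]\le C\sqrt\epsilon\,\mathbb E(f-\theta)^2 .$$

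So $\operatorname{var}f\le2\,\mathbb E[(f-\theta)^2\mathbf 1_{\mathcal C}]$ once $\epsilon$ is small enough. On any segment in $\mathcal C$ we have $v^\top Gv\le2|v|^2\le Cm$. Take $u_1=f-\theta$ and $u_2=(f-\theta)^2-C'\nu|Df|^2$ with $C'$ large. By (12) and (F3), $\int_{\mathcal C}u_2\,dP_0\le0$, which proves the claim. ∎

### A.4 Proof of Theorem 3(b) and (c)

Replacing $G\preceq2I$ by $I$ increases $\Gamma$ by at most a factor of two, so we may assume $G=I$. Fix $\lambda\ge2$ and put

$$T=(I+H/\lambda)^{-1},\qquad S=I-T,\qquad \bar T=\mathbb ET .$$

Then $0\preceq T\preceq I$ and $T\preceq\lambda W$.

**Step 1: two trace bounds.** For $\delta\in(0,1]$, put $H_\delta=I+\sum_{i:s_i>\delta}a_ia_i^\top/s_i^2$ and $Z=(I+H_\delta/\lambda)^{-1}-T$. Then $0\preceq Z\preceq I$, and

$$S\preceq H_\delta/\lambda+Z,\qquad \operatorname{rank}Z\le\#\{i:s_i\le\delta\}.\tag{13}$$

By (F1), each $s_i(X)$ has density at most $C$. Hence $\mathbb E\operatorname{rank}Z\le CN\delta$ and $\mathbb E\operatorname{tr}H_\delta\le m+CN/\delta$. Taking $\delta=\lambda^{-1/2}$ gives

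$$\mathbb E\operatorname{tr}S\le\min\{m,\,C\nu/\sqrt\lambda\}.\tag{14}$$

Now let $\tau$ be the kernel in (F5). Apply the Stein identity to $\phi=-1/\max(s_i,\delta)$ and take the inner product with $a_i$. This gives

$$\mathbb E\Big[\frac{a_i^\top\tau a_i}{s_i^2}\mathbf 1_{\{s_i>\delta\}}\Big]=\mathbb E\Big[\frac{\mathbb Es_i-s_i}{\max(s_i,\delta)}\Big]\le1+C\int_0^1\frac{ds}{\max(s,\delta)}\le C\log\frac e\delta .$$

In the first inequality, the range $s_i\ge1$ contributes at most $\mathbb E|s_i-\mathbb Es_i|\le1$. On the range $s_i<1$ we used that $|s-\mathbb Es_i|$ times the density of $s_i$ is bounded, by (F1).

We also have $\mathbb E\operatorname{tr}(\tau Z)\le(\mathbb E\|\tau\|_F^2\;\mathbb E\operatorname{rank}Z)^{1/2}\le C\sqrt{mN\delta}$. Taking $\delta=\lambda^{-2}$ in (13) yields

$$\mathbb E\operatorname{tr}(\tau S)\le C\nu\log\lambda/\lambda .\tag{15}$$

**Step 2: $\bar T$ has few small eigenvalues.** Put $c_1=1/644$. Let $Q$ be the orthogonal projection onto the eigenvectors of $\bar T$ with eigenvalue below $c_1$, and let $k$ be its rank. Since $\mathbb E\tau=I$ and $T+S=I$,

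$$k=\mathbb E\langle TQ,\tau Q\rangle_F+\mathbb E\langle\tau^{1/2}SQ,\tau^{1/2}Q\rangle_F .$$

We have $\mathbb E\|TQ\|_F^2\le c_1k$ and $\mathbb E\|\tau Q\|_F^2\le161k$, so the first term is at most $k/2$. The second is at most $(k\,\mathbb E\operatorname{tr}(\tau S))^{1/2}$, because $S^2\preceq S$. By (15),

$$k\le C\nu\log\lambda/\lambda .\tag{16}$$

**Step 3: decoupling the weight from the gradient.** Write $\nabla f(x)=A\tilde x$, where $A=(\eta,-K)$ and $\tilde x=(1,x^\top)^\top$. Then $\mathcal E(f)=\|A\|_F^2$ and

$$\lambda\Gamma(f)\ge\mathbb E[\tilde X^\top A^\top TA\tilde X]=\operatorname{tr}(A^\top\bar TA)+\mathcal R(A).$$

Here $\mathcal R$ is the quadratic form whose coefficient of $A_{ij}A_{i'j'}$ is $\mathbb E[(T-\bar T)_{ii'}\tilde X_j\tilde X_{j'}]$.

By (F4), $\operatorname{var}(\tilde X^\top M\tilde X)\le10\|M\|_F^2$ for symmetric $M$. By duality, every centered random variable $t$ satisfies $\|\mathbb E[t\tilde X\tilde X^\top]\|_F^2\le10\,\mathbb Et^2$. Summing over the entries of $T-\bar T$ gives

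$$\|\mathcal R\|_F^2\le10\,\mathbb E\|T-\bar T\|_F^2\le10\,\mathbb E\operatorname{tr}S .$$

Consequently $\mathcal R(A)\ge-\frac{c_1}4\|A\|_F^2$ on a subspace of $\mathcal Q$ of codimension at most $C\,\mathbb E\operatorname{tr}S$.

The conditions $Q\eta=0$ and $QKQ=0$ define a subspace of codimension at most $2k^2$. On it, symmetry of $K$ gives $\|K\|_F^2\le2\|(I-Q)K\|_F^2$, and therefore $\operatorname{tr}(A^\top\bar TA)\ge\frac{c_1}2\|A\|_F^2$.

On the intersection of the two subspaces, $\mathcal E\le(4\lambda/c_1)\Gamma$. Part (b) now follows from (14), (16) and the min–max principle.

**Step 4: summing the eigenvalues.** Let $d(t)=\#\{j:e_j>t\}$. This is an integer, so part (b) shows that it vanishes for $t\ge C\nu^2$. Hence

$$\sum_je_j=\int_0^\infty d(t)\,dt\le Cr+C\int_2^{C\nu^2}\Big(\frac\nu{\sqrt\lambda}+\frac{\nu^2\log^2\lambda}{\lambda^2}\Big)d\lambda\le C\nu^2 .$$

For the capped sum, use $d(t)\le r$ for $t\le C\Lambda$ and part (b) beyond that point:

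$$\sum_j\min(e_j,\nu)=\int_0^\nu d(t)\,dt\le C\Lambda r+Cm\nu+C\nu^2\int_{2\Lambda}^\infty\frac{\log^2\lambda}{\lambda^2}\,d\lambda\le C\Lambda m^2 .$$

The last step uses $\log(2\Lambda)\le C\log(e\nu/m)$. ∎

### A.5 Proof of Theorem 5

Put $\mathcal T=\Lambda m^2$. Then $n\ge\mathcal T\ge m\nu$ and $r\le2\mathcal T$. Each of the finitely many events used below has probability as close to one as required when the constants are large.

By (F2), $\mathbb E\|\hat\Sigma-I\|_F^2\le Cm^2/n$. We may therefore condition on the first sample and assume $\frac12I\preceq G\preceq2I$.

Choose a basis of $\mathcal Q$ in which $\Gamma=I$. Let $\Gamma_k$ be the matrix of the form $f\mapsto|Df|^2(X^{(k)})$, and let $\xi_k$ be the vector representing $f\mapsto Lf(X^{(k)})$. By Lemma 1, Theorem 2 and (4),

$$\mathbb E\xi_k=0,\qquad \mathbb E\xi_k\xi_k^\top\preceq CI,\qquad \mathbb E\,\mathcal E_*(\xi_k)\le C\mathcal T .$$

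By Lemma 8 and (F6), we may assume $\hat\Gamma\succeq I/2$. Write $\bar\xi$ for the average of the $\xi_k$ and put $z=(I-\hat\Gamma)\bar\xi$. Equation (2) gives $\hat f-f_0=\bar\xi+\hat\Gamma^{-1}z$. By (4) and Theorem 3(a),

$$\mathcal I(\hat f-f_0)^{1/2}\le C\,\mathcal E_*(\bar\xi)^{1/2}+C\sqrt\nu\,|z| .\tag{17}$$

**Step 1: moments of $\Gamma_k$.** Lemma 8 and Minkowski's inequality give $\|\operatorname{tr}(M\Gamma_k)\|_q\le C_q\operatorname{tr}M$ for every $M\succeq0$. Split $f=f'+f''$ as before (4). Since $W\preceq2I$,

$$\Gamma_k(f')\le2(1+|X^{(k)}|^2)\,\mathcal E_*(f'),\qquad \Gamma_k(f'')\le\nu^{-1}\operatorname{tr}(\Gamma_k)\,\mathcal E_*(f'').$$

Hence $\Gamma_k\preceq Y_k\mathcal E_*$, where $Y_k=4(1+|X^{(k)}|^2+\nu^{-1}\operatorname{tr}\Gamma_k)$ satisfies $\|Y_k\|_q\le C_qm$. Also $\operatorname{tr}\Gamma_k^2\le Y_k\operatorname{tr}(\mathcal E_*\Gamma_k)$, so

$$\|\operatorname{tr}\Gamma_k^2\|_q\le C_q\,m\mathcal T .\tag{18}$$

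**Step 2: the remainder $z$.** We have

$$n^2z=\sum_{k\ne l}(I-\Gamma_k)\xi_l+\sum_k\xi_k-\sum_k\Gamma_k\xi_k .$$

The first sum is a degenerate U-statistic. Its second moment is at most $2n^2\,\mathbb E|(I-\Gamma_1)\xi_2|^2\le Cn^2m\mathcal T$, by (18). The second sum has second moment at most $Cnr$.

For the third sum, let $f$ be a unit vector. Then

$$|f^\top\Gamma_1\xi_1|\le(Y_1\Gamma_1(f))^{1/2}\,\mathcal E_*(\xi_1)^{1/2},$$

so $|\mathbb E\Gamma_1\xi_1|\le C\sqrt{m\mathcal T}$. Next, $|\Gamma_k\xi_k|^2\le\|\Gamma_k\|_{\rm op}Y_k\,\mathcal E_*(\xi_k)$. Symmetrization and Cauchy–Schwarz give

$$\mathbb E\Big|\sum_k(\Gamma_k\xi_k-\mathbb E\Gamma_k\xi_k)\Big|\le2\,\mathbb E\Big(\sum_k|\Gamma_k\xi_k|^2\Big)^{1/2}\le C\Big(\mathbb E\max_k\|\Gamma_k\|_{\rm op}Y_k\Big)^{1/2}\sqrt{n\mathcal T}.$$

Bound the maximum by fourth moments and use (18). Its expectation is at most $Cn^{1/4}m\sqrt{m\mathcal T}\le Cnm$, because $m\le\sqrt n$ and $\mathcal T\le n$.

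Altogether $\mathbb E|z|\le C\sqrt{m\mathcal T}/n$. Since $n\ge m\nu$, the right side of (17) has expectation at most $C\sqrt{\mathcal T/n}$. Markov's inequality gives the first bound of the theorem.

**Step 3: the projected estimator.** By (F2) and (F6), we may assume $\hat{\mathcal I}\succeq\mathcal I/2$. The third sample is independent of $\hat f$, so by Markov's inequality we may also assume $\hat{\mathcal I}(\hat f-f_0)\le C\,\mathcal I(\hat f-f_0)$. Projection onto a closed convex set containing $f_0$ does not increase the distance to $f_0$. Therefore $g=\tilde f-f_0$ satisfies

$$\epsilon^2:=\mathcal I(g)\le C\mathcal T/n .$$

We may assume $g\ne0$. For a convex body $\mathcal C\subset\mathfrak D$, let $\psi(t)=\log\mathbb E[e^{tg}\mid\mathcal C]$. The tilted laws are log-concave for $0\le t\le1$, so (F2) gives $|\psi'''|\le C(\psi'')^{3/2}$, as in Bubeck and Eldan (2015). Thus $(\psi'')^{-1/2}$ is $C$-Lipschitz on $[0,1]$.

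As $\mathcal C$ increases to $\mathfrak D$, we have $\psi''(0)\to\epsilon^2$, which is small when $C_1$ is large. Hence eventually $\psi''\le4\epsilon^2$ on $[0,1]$, and $\psi(1)-\psi'(0)\le2\epsilon^2$. In the limit, $\mathbb Ee^g<\infty$ and

$$\mathrm{KL}(p_0\,\|\,p_{\tilde f})=\log\mathbb Ee^g-\mathbb Eg\le2\epsilon^2 .\qquad ∎$$

### A.6 Proof of Theorem 7

Put $\zeta_j=-\partial_jw_j$ and $M_j=\mathbb E[w_j\tilde X\tilde X^\top]$, with $\tilde X=(1,X^\top)^\top$. Let $q(x)$ be the $(m/4)$-th smallest of $|x_1|,\dots,|x_m|$.

By (F1), any nine coordinates of $X$ have a bounded joint density. Markov's inequality for the number of nine-element sets of coordinates in $[-t,t]$ gives

$$P_0(q\le t)\le Ct^9\binom m9\Big/\binom{m/4}9\le Ct^9 .$$

Thus $\mathbb Eq^{-8}\le C$. Define $\omega_j^2=\mathbb E[q^4\zeta_j^2]$. This is finite because $\mathfrak D$ is bounded, and positive because $\Gamma$ is invertible. Relabel the coordinates so that $\omega_1\ge\dots\ge\omega_m$.

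**Step 1: the curvature is small.** Let $\ell_j(x)$ be the length of the chord through $x$ parallel to the $j$th axis. The distance to either end is $\sqrt m$ times the minimum of $m$ independent uniform variables on $[0,2\sqrt3]$. Hence $\|\ell_j\|_{16}\le C/\sqrt m$.

For a unit vector $u\in\mathbb R^{m+1}$, let $\Phi(x)$ be the integral of $(u^\top\tilde x)^2$ along this chord, from its left end to $x$. Then $|\Phi|\le\ell_j(|u^\top\tilde x|+\ell_j)^2$, so $\|\Phi\|_4\le C/\sqrt m$ by (F2). Integration by parts gives

$$u^\top M_ju=\mathbb E[\zeta_j\Phi]\le\omega_j\,\big(\mathbb E[\Phi^2q^{-4}]\big)^{1/2}\le C\omega_j/\sqrt m .\tag{19}$$

**Step 2: the influence function.** Define $\psi_x\in\mathcal Q$ by $\Gamma(\psi_x,\phi)=L\phi(x)$ for all $\phi\in\mathcal Q$. Then $\operatorname{tr}(\mathcal I\Omega)=\mathbb E\,\mathcal I(\psi_X)$. Computing in the independent coordinates $UX$ shows that $\mathcal I\succeq\mathcal E/5$.

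Write $\partial_j\psi_x(y)=A_j^\top\tilde y$, so that $\mathcal E(\psi_x)=\sum_j|A_j|^2$. For $j\ne k$, the choice $\phi(y)=y_jy_k$ gives

$$\xi_{jk}:=x_k\zeta_j+x_j\zeta_k=(M_jA_j)_k+(M_kA_k)_j ,$$

where the entries of $\tilde y$ are indexed from $0$. By (19) and the ordering of the $\omega_j$,

$$\Xi:=\sum_{j<k}\frac{\xi_{jk}^2}{\omega_j^2}\le2\sum_j\frac{|M_jA_j|^2}{\omega_j^2}\le\frac Cm\,\mathcal E(\psi_x).\tag{20}$$

**Step 3: the noise is large.** For $j\le m/2<k<l$,

$$2x_kx_l\zeta_j=x_l\xi_{jk}+x_k\xi_{jl}-x_j\xi_{kl}.$$

Square this identity, divide by $\omega_j^2$, and sum over all such triples. By Cauchy–Schwarz and the ordering, the right side is at most $3|x|^2\Xi\le9m\Xi$. At least $m/4$ indices $k>m/2$ satisfy $|x_k|\ge q(x)$. Therefore

$$4\binom{m/4}{2}\sum_{j\le m/2}\frac{q^4\zeta_j^2}{\omega_j^2}\le9m\,\Xi .$$

Each term of the sum has mean one, so $\mathbb E\Xi\ge cm^2$. By (20), $\mathbb E\,\mathcal E(\psi_X)\ge cm^3$, and hence $\operatorname{tr}(\mathcal I\Omega)\ge cm^3$. ∎
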